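# On the Over-Fitting of Polynomials with Selectable Exponents under Squared Error Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hagiwara, Toda and Usui showed that least squares with a fixed number $s$ of functions, selected from $N$ orthonormal ones, fits Gaussian noise with a number of degrees of freedom of order $\log N$. Their first example of a selectable basis, $s$ monomials chosen from $1,x,\dots,x^{N-1}$, lies outside their theorem. We show that it behaves quite differently. For a class of positive inputs that includes equally spaced ones, the degrees of freedom on Gaussian noise are $O(s\log\log N)$, and they are $s+O(s^{3/4}\log N)$ when $s\ge\log^4N$. For the inputs $e^{-i/N}$, $0\le i<N$, and all $s$ up to a constant fraction of $N$, we determine the excess over $s$ up to constant factors. With $L=\log(eN/s)$, it is $s\log(eL/s)$ for $s\le L$ and $\sqrt{sL}$ for $s\ge L$, even if all real exponents are allowed. We also construct clustered inputs on which the degrees of freedom exceed $1.2s$ with $s$ proportional to $N$.

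**Key words**

discrete variable basis, sparse polynomial, exponential sum, degrees of freedom, best subset selection

## 1. Introduction

A linear model with $s$ fixed basis functions has $s$ degrees of freedom, and criteria such as PSE [1] penalize it accordingly. Hagiwara, Toda and Usui [9] studied what replaces $s$ when the basis functions are selected as well. For Gaussian noise and $N$ orthonormal candidates, they proved that the replacement $C(s,N)$ has order $\log N$ for fixed $s$. They concluded that PSE cannot be used, and asked for an extension to non-orthogonal candidates and continuous basis parameters.

Logarithmic lower bounds have since been proved for multilayer networks [6]. For any $N$ candidates, a union bound gives $C(s,N)=O(s\log(eN/s))$. This is sharp for orthonormal candidates and is the order of the standard subset selection penalties [3]. The law of the best spurious fit has been studied for well-conditioned random designs [5]. For sums of $s$ complex exponentials, Ostrovskii [12] showed that the statistical complexity is $s\log(eN/s)$, up to further logarithmic factors in the upper bound. Slower growth is known for one free component in a normal mixture, where the likelihood ratio has order $\log\log N$ [10][11].

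The example that introduces selectable bases in [9] is $(x^{b_1},\dots,x^{b_s})$. On positive inputs this is a sum of real exponentials. Its VC dimension is linear in $s$ [13], and the literature on fractional polynomials conventionally counts about $2s$ degrees of freedom [14]. Real Vandermonde matrices have small numerical rank [2]. This does not control least squares, because the coefficients are unbounded and any $s$ columns span an $s$-dimensional space. We know of no earlier bound for growing $s$ that improves the order $s\log(eN/s)$.

We first prove, for the regular inputs of Section 2, that $C(s,N)=s+o(s)$ once $s/\log^4N\to\infty$ (Theorem 1). Thus the best of $\binom Ns$ subspaces absorbs asymptotically no more noise than a single one. Next we prove matching upper and lower bounds on $C(s,N)-s$ for the inputs $e^{-i/N}$ and $s$ at most a constant fraction of $N$ (Theorem 2). Finally, we discuss PSE and show that Theorem 1 needs some condition on the inputs (Theorem 3).

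## 2. Function Representation and Loss Function

Let $N\ge16$ and $1\le s<N$. The inputs are $1=x_1>\dots>x_N>0$, where $x_1=1$ is only a normalization. Put $t_i=-\log x_i$ and $v(b)=(x_i^b)_{i=1}^N$. For a finite set $B\subset\mathbb R$, let $V_B$ be the span of $\{v(b):b\in B\}$ and $P_B$ the orthogonal projection onto it.

We use two classical facts. A determinant $\det(x_i^{b_j})$ with ordered distinct positive nodes and ordered distinct exponents has a fixed nonzero sign. For nonnegative integer exponents, it is the Vandermonde determinant times a Schur polynomial, whose coefficients are nonnegative.

Let $\mathcal B=\{0,\dots,N-1\}$ and $\xi\sim N(0,I_N)$. Define
$$C^{DV}(s,N)=E\max_{B\subset\mathcal B,\,|B|=s}\|P_B\xi\|^2,\qquad C^{CV}(s,N)=E\sup_{B\subset\mathbb R,\,|B|=s}\|P_B\xi\|^2 .$$
Clearly $s\le C^{DV}\le C^{CV}$. Suppose that the samples are $y=\sigma_*\xi$ and that we fit $s$ monomials with exponents in $\mathcal B$. The least squares fit is a projection of $y$. Hence, as in [9], the expected mean squared errors on these samples and on fresh outputs are
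$$R_{\rm emp}=\sigma_*^2-\frac{\sigma_*^2}NC^{DV}(s,N),\qquad R=\sigma_*^2+\frac{\sigma_*^2}NC^{DV}(s,N).\tag1$$

Set $x_{N+1}=0$. We call the inputs *$D$-regular* if
$$x_j-x_{j+1}\ge N^{-D}\quad(1\le j\le N),\qquad x_{j+1}^N\ge N^{-Dj}\quad(0\le j<N).\tag2$$
We call them *geometric* if $x_i=q^{i-1}$ with $0<q<1$.

**Example** The equally spaced inputs $x_{j+1}=1-j/N$ are 2-regular, by concavity of $\log(1-j/N)$ in $j$. The geometric inputs with $q=e^{-1/N}$ are also 2-regular. Fitting monomials on geometric inputs is the same as fitting real exponentials at equally spaced times. □

The symbols $\lesssim$, $\asymp$ and $O$ hide absolute constants, and $A$ is a constant that may change between occurrences. For $D$-regular inputs, the constants may depend on $D$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$.

**Lemma 1** *(a) If $F_1,\dots,F_J\ge0$ are 1-Lipschitz and $EF_j(\xi)\le\mu$, then*
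$$\big(E\max_jF_j(\xi)^2\big)^{1/2}\le\mu+\sqrt{2\log J}+\sqrt2 .$$
*(b) If $M_1,\dots,M_J$ are real symmetric matrices with trace zero, $\|M_j\|_{HS}\le\alpha$ and $\|M_j\|\le\beta$, then*
$$E\max_j\xi^TM_j\xi\lesssim\alpha\sqrt{\log2J}+\beta\log2J .$$

**Proof** Both parts are standard [4]. By Gaussian concentration, the maximum in (a) exceeds $\mu+\sqrt{2\log J}+t$ with probability at most $e^{-t^2/2}$. In (b), diagonalization gives $\log Ee^{t\xi^TM_j\xi}\le2t^2\alpha^2$ for $0<t\le1/(4\beta)$. So the expected maximum is at most $t^{-1}\log J+2t\alpha^2$, and we optimize over $t$. □

## 3. Upper Bounds for Regular Inputs

In this section the inputs are $D$-regular. We will place every $V_B$, up to a negligible error, inside one of a few slightly larger spaces. For $B\subset\mathcal B$ with $|B|\le s$, define
$$u_B(z)=\frac{(I-P_B)v(z)}{\prod_{b\in B}(z-b)}\quad(z\in\mathbb C),\qquad \varphi_B(\lambda)=\log\|u_B(\lambda)\|\quad(\lambda\in\mathbb R).$$
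The singularities are removable, so $u_B$ is entire.

**Lemma 2** *The function $\varphi_B$ is finite, convex and nonincreasing, and*
$$\|u_B(z)\|\le\|u_B(\operatorname{Re}z)\|,\qquad\|u_B'(\lambda)\|\le t_N\|u_B(\lambda)\|.$$
*Moreover, $|\varphi_B|\le G/2$ on $[0,N]$, where $G=As\log N\ge1$.*

**Proof** Write $B=\{b_1,\dots,b_m\}$. The map $w\mapsto w\wedge v(b_1)\wedge\dots\wedge v(b_m)$ vanishes on $V_B$ and is a multiple of an isometry on $V_B^\perp$. So, up to a constant factor and an isometry, the coordinates of $u_B(z)$ are the maximal minors of $(v(z),v(b_1),\dots,v(b_m))$, divided by $\prod_j(z-b_j)$.

Take the rows with $t$-values $\tau_0<\dots<\tau_m$. Factor $e^{-z\tau_i}$ out of row $i$, subtract consecutive rows, and write each difference as an integral. The corresponding coordinate becomes the classical interlacing integral
$$\int_{\tau_0<\eta_1<\tau_1<\dots<\eta_m<\tau_m}e^{-z(\sum\tau_i-\sum\eta_i)}\det(e^{-b_j\eta_i})_{i,j=1}^m\,d\eta .$$
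The determinant has a fixed nonzero sign, and $\sum\tau_i-\sum\eta_i\in[0,t_N]$. Each coordinate is therefore, up to sign, the Laplace transform of a nonzero positive measure on $[0,t_N]$. Sums of log-convex functions are log-convex, so all assertions except the last follow.

Next, $u_B(0)$ is the projection onto $V_B^\perp$ of the divided difference of $v$ at $b_1,\dots,b_m,0$. The entries of this divided difference have modulus at most $t_i^m/m!\le1/x_i\le N^D$. Thus $\varphi_B(0)\lesssim\log N$.

It remains to bound $\varphi_B(N)$ from below. We use a comparison in the spirit of [15]. Let $f(x)=x^N-\sum_jc_jx^{b_j}$ be the polynomial whose values at the inputs form the nonzero vector $(I-P_B)v(N)$.

This polynomial has at least $m$ distinct positive zeros. Otherwise it would change sign at $k<m$ positive points. A combination of $x^{b_1},\dots,x^{b_{k+1}}$ that vanishes and changes sign exactly at these points could not be orthogonal to $f$ on the inputs.

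Let $p$ be the monic polynomial with $m$ of these zeros as roots. Writing $f$ as a ratio of determinants shows that $f/p$ is a multiple of a Schur polynomial in $x$ and these zeros. It is monic of degree $N-m$ and has nonnegative coefficients. Hence $|f(x)|\ge x^N|p(x)|$ on $(0,1]$. Lagrange's formula for the leading coefficient of $p$ and (2) give $\max_{i\le m+1}|p(x_i)|\ge N^{-Dm}/(m+1)$. Using (2) again,
$$\|u_B(N)\|\ge N^{-m}\cdot N^{-Dm}\cdot N^{-Dm}/(m+1).$$
The monotonicity of $\varphi_B$ completes the proof. □

**Lemma 3** *For every $r\ge1$ there is a subspace $W_B\subset\mathbb R^N$ such that*
$$\dim W_B\lesssim\sqrt{Gr\log N}+r\log N,\qquad \operatorname{dist}(u_B(b),W_B)\le e^{-r}\|u_B(b)\|\quad(b\in\mathcal B).$$

**Proof** Drop the subscript $B$ and fix an integer $n\ge2$. For $a=1,2,4,\dots$ below $N$, divide $[a,2a]$ into $n$ intervals $[c-w,c+w]$, where $w=a/(2n)$. For each interval put
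$$g(z)=e^{-\varphi'(c)(z-c)}u(z),\qquad\kappa_c=3w\{\varphi'(c+3w)-\varphi'(c-3w)\}.$$
By Lemma 2, $\|g\|\le e^{\varphi(c)+\kappa_c}$ on the disc $|z-c|\le3w$, whereas $\|g\|\ge e^{\varphi(c)}$ on the real line. By Cauchy's estimates, the first $k=\lceil\kappa_c+r+1\rceil$ Taylor terms at $c$ approximate $g$ on the interval with relative error at most $\frac323^{-k}e^{\kappa_c}\le e^{-r}$. Let $W$ be spanned by all these Taylor coefficients and by $u(0)$.

For fixed $a$, the intervals $[c-3w,c+3w]$ lie in $[a/2,\infty)$ and cover almost every point at most three times. Hence
$$\sum_c\kappa_c\le9w|\varphi'(a/2)|\le\frac{18}n\{\varphi(a/4)-\varphi(a/2)\}.$$
The sum over $a$ telescopes, so $\dim W\lesssim G/n+nr\log N$. Take $n=2+\lfloor\sqrt{G/(r\log N)}\rfloor$. □

**Theorem 1** *For $D$-regular inputs and $1\le s<N$,*
$$C^{DV}(s,N)\lesssim s\log\log N.\tag3$$
*If also $s\ge\log^4N$, then*
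$$0\le C^{DV}(s,N)-s\lesssim s^{3/4}\log N.\tag4$$

**Proof** We begin with (4). Let $\ell=\lceil\sqrt s/\log N\rceil$. Classify the sets $B=\{b_1<\dots<b_s\}\subset\mathcal B$ by two records:

- the elements $b_1,b_{\ell+1},b_{2\ell+1},\dots$;
- the sequence $\lfloor\varphi_B(b)/(\ell\log N)\rfloor$, $b\in\mathcal B$.

The second record is monotone and takes values in a fixed set of $O(s/\ell)$ integers. So the number $J$ of classes satisfies $\log J\lesssim(s/\ell)\log N\le\sqrt s\log^2N$.

Let $B'=\{b_1'<\dots<b_s'\}$ represent the class of $B$, and let $b=b_j\in B$. The first record gives
$$b\le b_i'\le b_{i+\ell}\quad(j+\ell\le i\le s-\ell),\qquad b_{i-\ell}\le b_i'\le b\quad(\ell<i\le j-\ell).$$
Fewer than $4\ell$ indices $i$ remain. Distances between distinct exponents lie in $[1,N]$, so
$$\prod_i|b-b_i'|\le N^{4\ell}\prod_{i\ne j}|b-b_i|.$$
The second record gives $\|u_{B'}(b)\|\le N^\ell\|u_B(b)\|$. Differentiating $(z-b)u_B(z)=(I-P_B)u_{B\setminus b}(z)$ at $b$ and using Lemma 2 gives $\|u_B(b)\|\le t_N\|u_{B\setminus b}(b)\|$. Together these yield
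$$\operatorname{dist}(v(b),V_{B'})\le t_NN^{5\ell}\operatorname{dist}(v(b),V_{B\setminus b}).\tag5$$

Let $Y=V_{B'}+W_{B'}$, with $W_{B'}$ from Lemma 3. Then $\operatorname{dist}(v(b),Y)\le e^{-r}\operatorname{dist}(v(b),V_{B'})$. Every unit vector $f=\sum_{b\in B}c_bv(b)$ satisfies $|c_b|\operatorname{dist}(v(b),V_{B\setminus b})\le1$. Since $t_N\le D\log N$, (5) gives
$$\operatorname{dist}(f,Y)\le st_NN^{5\ell}e^{-r}\le1/N$$
for $r=A\ell\log N$. For this $r$, we have $\dim Y\le s+As^{3/4}\log N$.

Thus $\|P_B\xi\|$ is at most $\|\xi\|/N$ plus the norm of the projection of $\xi$ onto one of $J$ spaces $Y$. Lemma 1(a) gives $\sqrt{C^{DV}}\le\sqrt s+As^{1/4}\log N$. Since $s^{1/4}\log N\le\sqrt s$, this proves (4).

For (3), write $C(s)=C^{DV}(s,N)$ and set $C(s)=N$ for $s\ge N$. The bound holds for $s\ge\min(N,\log^4N)$, so assume that $s$ is smaller.

Let $|B|=s-1$. Convexity gives $|\varphi_B'(\lambda)|\le G/\lambda$ on $(0,N]$. Cauchy's estimate on the disc of radius $\lambda/(2G)$ then gives $\|u_B'(\lambda)\|\le6G\|u_B(\lambda)\|/\lambda$. For $b\notin B$, the operator $P_{B\cup b}-P_B$ projects onto the line through $u_B(b)$. Therefore, for positive $b,b'\in\mathcal B\setminus B$,
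$$\|P_{B\cup b}-P_{B\cup b'}\|\le6G|\log(b/b')|.$$

Divide $\mathcal B$ into $\{0\}$ and $O(\log^{10}N)$ cells on which $\log b$ varies by at most $1/(12Gs)$. Two $s$-sets $B,B'$ with the same cell counts differ by at most $s$ exchanges within cells, so $\|P_B-P_{B'}\|\le1/2$. Decomposing a unit vector $f\in V_B$ as $P_{B'}f+(f-P_{B'}f)$ shows that
$$\|P_B\xi\|\le\|P_{B'}\xi\|+\tfrac12\|P_{B\cup B'}\xi\|.$$
There are $\exp O(s\log\log N)$ vectors of cell counts. By Lemma 1(a),
$$\sqrt{C(s)}\le A\sqrt{s\log\log N}+\tfrac12\sqrt{C(2s)}.$$
Since $\sqrt2/2<1$, downward induction proves (3). □

## 4. Upper Bound for Geometric Inputs

Now let $x_i=q^{i-1}$, and allow real exponents. Put
$$L=\log\frac{eN}s,\qquad L_0=\log(eN),\qquad \psi(s,N)=\begin{cases}s\log(eL/s)&(s\le L),\\ \sqrt{sL}&(s\ge L).\end{cases}$$

Identify $f\in\mathbb C^N$ with $\sum_if_iz^{i-1}$ in $L^2(\mathbb T)$, where the unit circle $\mathbb T$ has total measure one. Let $\mathcal P_n$ be the space of polynomials of degree below $n$. The orthogonal complement of $V_B$ in $\mathcal P_N$ is
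$$U_B=p_B\mathcal P_{N-s},\qquad p_B(z)=\prod_{b\in B}(z-q^b).$$
We compare these spaces by matching moments of their roots on dyadic intervals. This device is familiar from multipole expansions [8] and from entropy bounds for mixtures [7].

**Lemma 4** *Let $Q$ be the orthogonal projection onto a finite-dimensional space $U$. Let $\Pi$ be an orthogonal projection that is injective on $U$, and let $\widetilde Q$ project orthogonally onto $\Pi U$. Then $\|Q-\widetilde Q\|_{HS}^2=2\operatorname{tr}Q(I-\Pi)$.*

**Proof** The two projections have equal rank, and $\widetilde QQ=\Pi Q$. Expand the square. □

Put $\zeta=(z-1)/(z+1)$, which is imaginary on $\mathbb T$, and $\lambda_b=(1-q^b)/(1+q^b)\in(-1,1)$. Then $z-q^b$ is a constant multiple of $(z+1)(\lambda_b+\zeta)$.

Given $\rho=2^{-j}\le1$, divide $[-1,1]$ into *windows*: the central window $[-\rho,\rho]$ and the dyadic windows $\pm(2^{-l},2^{1-l}]$, $1\le l\le j$. Let $c_w$ be the midpoint of window $w$. Put $d_w=c_w$ for a dyadic window and $d_w=3\rho$ for the central one. Define
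$$a_{w,k}(B)=\sum_{b\in B:\ \lambda_b\in w}\Big(\frac{c_w-\lambda_b}{d_w}\Big)^k\quad(k\ge0),\qquad\omega_w=\frac{d_w}{c_w+\zeta}.$$
Then $m_w=a_{w,0}$ is the count in window $w$, and $|a_{w,k}|\le3^{-k}m_w$. Also $|\omega_w|\le1$ on $T_\rho=\{z\in\mathbb T:|\zeta|\ge3\rho\}$.

Let $Q_B$ project onto $U_B$ and $Q_B^\rho$ onto $1_{T_\rho}U_B$. Note that $P_B-P_{B'}=Q_{B'}-Q_B$. The complement of $T_\rho$ has measure at most $2\rho$. Moreover, $U_B\subset\mathcal P_N$, which has an orthonormal basis of $N$ functions of modulus one. Lemma 4 therefore gives
$$\|Q_B-Q_B^\rho\|_{HS}^2\le4\rho N.\tag6$$

**Lemma 5** *Suppose that $B$ and $B'$ have the same window counts. Put $\Delta=a(B)-a(B')$ and $g=\sum_w\sum_{k\ge1}\Delta_{w,k}\omega_w^k/k$. Then*
$$\|Q_B^\rho-Q_{B'}^\rho\|_{tr}\le2\|\Delta\|_1,\qquad\|Q_B^\rho-Q_{B'}^\rho\|\le2\sup_{T_\rho}|g|.$$

**Proof** Expanding the logarithm gives
$$\prod_{b\in B:\ \lambda_b\in w}(\lambda_b+\zeta)=(c_w+\zeta)^{m_w}\exp\Big(-\sum_{k\ge1}a_{w,k}\omega_w^k/k\Big)\quad\text{on }T_\rho .$$
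Hence $1_{T_\rho}U_{B'}=e^g1_{T_\rho}U_B$. Let $Q_t$ project onto $e^{tg}1_{T_\rho}U_B$. Its derivative in $t$ is $(I-Q_t)gQ_t$ plus the adjoint. Integration over $[0,1]$ gives the second bound.

The function $\omega_w$ is a ratio of two polynomials of degree one in $z$. So $\omega_w^kf\in\mathcal P_{N-s}$ whenever $f\in\mathcal P_{N-s}$ is divisible by the $k$th power of the denominator. These $f$ form a subspace of codimension at most $k$. Thus $(I-Q_t)\omega_w^kQ_t$ has rank at most $k$ and norm at most one. Its trace norm is at most $k$, which gives the first bound. □

**Lemma 6** *(a) For $0<\eta\le1$, the $s$-subsets of $\mathbb R$ can be partitioned into $\exp O(L\log^3(e/\eta))$ classes, within which $\|P_B-P_{B'}\|_{HS}^2\lesssim\eta s$.*

*(b) Take $\rho\in(N^{-3}/2,N^{-3}]$, $\nu=\min(s,L_0)$ and $1/N\le\delta\le1$. The $s$-sets with prescribed window counts can be partitioned into $\exp O(\nu\log^2(es/(\nu\delta)))$ classes, within which*
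$$\|P_B-P_{B'}\|\lesssim\delta,\qquad\|P_B-P_{B'}\|_{HS}\lesssim\delta\sqrt\nu .$$

**Proof** (a) For arbitrary $B,B'$, we can equalize the counts by moving at most $\|a(B)-a(B')\|_1$ exponents of $B$. Moving $k$ exponents changes $P_B$ by at most $\sqrt{2k}$ in Hilbert–Schmidt norm, and changes $a(B)$ by at most $3k$ in $\ell_1$. A difference of orthogonal projections has norm at most one, so its squared Hilbert–Schmidt norm is at most its trace norm. Lemma 5 and (6) thus give
$$\|P_B-P_{B'}\|_{HS}^2\lesssim\rho N+\|a(B)-a(B')\|_1 .$$

Choose $\rho\in(\eta s/(2N),\eta s/N]$. There are $n\lesssim L\log(e/\eta)$ windows. For each $k$, the vector $(a_{w,k})_w$ lies in the $\ell_1^n$ ball of radius $3^{-k}s$. For $k\le\log_3(1/\eta)$, partition that ball into at most $(3/\eta)^n$ sets of diameter at most $2\eta3^{-k}s$. The larger $k$ contribute $O(\eta s)$ to any distance. This proves (a).

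(b) For each occupied window, record $\lfloor2^ka_{w,k}/\delta\rfloor$ for those $k\ge1$ with $(2/3)^km_w\ge\delta$. Equal records imply
$$\sum_k|\Delta_{w,k}|\le2\delta\quad\text{for every }w.\tag7$$
Also put $\beta_w=\sum_{k\ge1}a_{w,k}/k$, so that $|\beta_w|\le m_w$. Order the dyadic windows by decreasing $|c_w|$, and record the partial sums of the $\beta_w$ to precision $\delta$. Given the preceding record, each occupied window allows $O(m_w/\delta)$ values.

There are $O(\nu)$ occupied windows. The logarithm of the number of classes is therefore at most a constant times
$$\sum_{w:\,m_w>0}\log^2\frac{em_w}\delta\lesssim\sum_{w:\,m_w>0}\Big(\log^2\frac{es}{\nu\delta}+\frac{m_w\nu}s\Big)\lesssim\nu\log^2\frac{es}{\nu\delta}.$$

Fix two sets in one class and a point of $T_\rho$. We bound $g$ using (7).

- The central window contributes $O(\delta)$.
- A dyadic window with $|c_w|\le|\zeta|$ contributes $O(\delta|c_w/\zeta|)$.
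- A dyadic window with $|c_w|>|\zeta|$ has $|\omega_w^k-1|\le k|\zeta/c_w|$. It contributes $\beta_w(B)-\beta_w(B')+O(\delta|\zeta/c_w|)$.

The errors form geometric series, and the differences of the $\beta_w$ add up to a difference of recorded partial sums. Hence $|g|\lesssim\delta$. Also $\|\Delta\|_1\lesssim\nu\delta$. Now apply Lemma 5, the inequality $\|M\|_{HS}^2\le\|M\|\|M\|_{tr}$, and (6). □

**Lemma 7** *For geometric inputs, $C^{CV}(s,N)-s\lesssim\psi(s,N)$. If $s<L_0$, then also*
$$\sqrt{C^{CV}(s,N)}\le\sqrt{2s\log(L_0/s)}+A\sqrt s.\tag8$$

**Proof** We use chaining. Given a sequence of partitions, choose a representative of each class. Expand $\xi^TP_B\xi$ as a telescoping sum along the representatives of the classes containing $B$. Each increment comes from a matrix of trace zero, whose norms are at most the sum of the two class diameters. The number of possible increments is at most the product of the two class numbers. So Lemma 1(b) applies at every step.

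We begin with the trivial partition, whose term has mean $s$. We end with the partitions of Lemma 6(b) for $\delta=1,\frac12,\frac14,\dots\ge1/N$. The remainder is $O(\|\xi\|^2/N)$ and has mean $O(1)$.

Suppose first that $s<L_0$. Among sets with prescribed counts, chaining gives
$$E\sup_B\|P_B\xi\|^2\lesssim s+\sum_\delta\delta s\log^2(e/\delta)\lesssim s.$$
With $n\asymp L_0$ windows, there are $\binom{s+n-1}s\le(AL_0/s)^s$ count vectors. Each supremum $\sup_B\|P_B\xi\|$ is 1-Lipschitz in $\xi$, so Lemma 1(a) gives (8). Here $L\asymp L_0$, and the first assertion follows.

Now let $s\ge L_0$. There are $\exp O(L_0\log(es/L_0))$ count vectors, and we include the count vector in the class labels of Lemma 6(b). Before these partitions, insert those of Lemma 6(a) for $\eta=1,\frac12,\dots\ge L_0/s$. This gives
$$C^{CV}-s\lesssim\sum_\eta\Big(\sqrt{\eta sL\log^3\frac e\eta}+L\log^3\frac e\eta\Big)+\sum_\delta\delta L_0\log^3\frac{es}{L_0\delta}\lesssim\sqrt{sL}+L_0\log^4\frac{es}{L_0}.$$
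If $s\le\sqrt N$, then $L\asymp L_0$ and the last term is $O(\sqrt{sL})$. If $s>\sqrt N$, it is $O(L_0^5)=O(\sqrt s)$. □

## 5. Lower Bounds

For small $s$, we find about $\log N$ nearly orthogonal monomials.

**Lemma 8** *Let the inputs be equally spaced, or geometric with $q=e^{-1/N}$. There is $c_1>0$ such that $C^{DV}(s,N)-s\gtrsim s\log(eL/s)$ for $s\le c_1L$. If $s=o(\log N)$, then*
$$C^{DV}(s,N)\ge(2-o(1))\,s\log\frac{\log N}s .$$

**Proof** In both cases $\sum_ix_i^\beta\asymp N/\beta$ for $1\le\beta\le2N$. Fix a large integer $K$, and take the exponents $K^l$ for $0\le l<n=\lceil\log N/\log K\rceil$. The normalized vectors $v(K^l)$ have inner products $O(K^{-|l-l'|/2})$. Their Gram matrix is therefore within $\epsilon=AK^{-1/2}$ of the identity in operator norm.

Let $Z\in\mathbb R^n$ consist of their inner products with $\xi$. The best fit is at least $(1+\epsilon)^{-1}$ times the sum of the $s$ largest $Z_l^2$. This sum is convex in $Z$. In distribution, $Z$ is $\sqrt{1-\epsilon}$ times a standard Gaussian vector, plus an independent centered vector. Apply Jensen's inequality, and then split the coordinates into $s$ groups. With independent standard normal $Z_l'$, we get
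$$C^{DV}(s,N)\ge\frac{1-\epsilon}{1+\epsilon}\,s\,E\max_{1\le l\le\lfloor n/s\rfloor}Z_l'^2 .$$
The expectation is $(2+o(1))\log(n/s)$ as $n/s\to\infty$. Both claims follow, the second by letting $K\to\infty$ after $N$. □

For large $s$, we construct many subspaces with small overlaps. We then hide extra variance in a random one of them, as in the second moment method for testing problems.

**Lemma 9** *Let the inputs be geometric with $q=e^{-1/N}$. There is $c_0>0$ such that, for $s\le c_0N$,*
$$C^{DV}(s,N)-s\gtrsim\sqrt{s\min(s,L)}.$$

**Proof** Fix a large integer $K$. Until the last line of the proof, implied constants do not depend on $K$. Let $n_0$ be the largest integer with $(K^{n_0}+1)s\le N$, and put $n=\min(s,\lfloor n_0/K\rfloor)$. If $c_0$ is small in terms of $K$, then $n\ge c(K)\min(s,L)>0$.

Write $s=s_1+\dots+s_n$ with $1\le s_i\le2s/n$. Draw $\alpha_1,\dots,\alpha_n$ independently, with $\alpha_i$ uniform on $\{(i-1)K+1,\dots,iK\}$. Set
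$$B_\alpha=\bigcup_{i=1}^n\{K^{\alpha_i}s+j:0\le j<s_i\}\subset\mathcal B,\qquad P_\alpha=P_{B_\alpha}.$$
We claim that
$$\operatorname{tr}P_\alpha P_{\alpha'}\lesssim\frac s{\sqrt K}+\frac sn\,\#\{i:\alpha_i=\alpha_i'\}.\tag9$$

Let $r_b=e^{-b/N}$, and let $\widetilde P_\alpha$ project onto the span of the functions $1/(1-r_bz)$, $b\in B_\alpha$. Truncation to $\mathcal P_N$ maps this span onto $V_{B_\alpha}$. Put $\Gamma(t)=(1/(1-tr_br_{b'}))_{b,b'}$, so that $\Gamma(1)$ is the Gram matrix. By Cauchy's determinant formula,
$$\sum_{k\ge0}k\|\widetilde P_\alpha z^k\|^2=\operatorname{tr}\Gamma(1)^{-1}\Gamma'(1)=\binom s2+\sum_{b,b'}\frac{r_br_{b'}}{1-r_br_{b'}}\le\frac{s^2}2+\sum_{b,b'}\frac N{b+b'}\le\frac{Ns}K .$$
The terms with $k\ge N$ and Lemma 4 give
$$\|P_\alpha-\widetilde P_\alpha\|_{HS}^2\le2s/K.\tag{10}$$

The range of $\widetilde P_\alpha$ has the Takenaka–Malmquist orthonormal basis
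$$e_b(z)=\frac{\sqrt{1-r_b^2}}{1-r_bz}\prod_{b'\in B_\alpha,\ b'<b}\frac{z-r_{b'}}{1-r_{b'}z}.$$
Here $|e_b(e^{i\theta})|^2$ is a Poisson kernel, bounded by $A\min(N/b,\,b/(N\theta^2))$ for $|\theta|\le\pi$. If $K^ls\le b<K^ls+s$, it therefore has mass $O(K^{-1/2})$ outside the band
$$S_l=\{e^{i\theta}:|\theta|\le\pi,\ K^{l-1/2}s/N\le|\theta|<K^{l+1/2}s/N\}.$$
These bands are disjoint. With $S=\bigcup_iS_{\alpha_i'}$,
$$\|\widetilde P_\alpha\widetilde P_{\alpha'}\|_{HS}\le\|\widetilde P_\alpha1_S\|_{HS}+\|1_{S^c}\widetilde P_{\alpha'}\|_{HS}.$$
The square of the second term is $O(s/\sqrt K)$. The square of the first is at most $O(s/\sqrt K)+\sum_{i:\alpha_i=\alpha_i'}s_i$. Together with (10), this proves (9).

Put $\vartheta=\frac12\sqrt{n/s}\le\frac12$. Let $\gamma=N(0,I_N)$, and let $\mu$ be the mixture of the laws $N(0,I+\vartheta P_\alpha)$. For independent $\alpha,\alpha'$, Gaussian integration and (9) give
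$$\int\Big(\frac{d\mu}{d\gamma}\Big)^2d\gamma=E\det(I-\vartheta^2P_\alpha P_{\alpha'})^{-1/2}\le Ee^{\vartheta^2\operatorname{tr}P_\alpha P_{\alpha'}}\le e^{An/\sqrt K}\Big(1+\frac AK\Big)^n .$$
By Jensen's inequality, the relative entropy satisfies $KL(\mu\|\gamma)\lesssim n/\sqrt K$.

Talagrand's transportation inequality [16] states that there is a coupling of $\xi\sim\gamma$ and $\xi'\sim\mu$ with $E\|\xi-\xi'\|^2\le2KL(\mu\|\gamma)$. The function $F(y)=\max_{B\subset\mathcal B,|B|=s}\|P_By\|$ is 1-Lipschitz, and $EF(\xi')^2\ge(1+\vartheta)s$. Consequently,
$$\sqrt{C^{DV}}\ge\sqrt{(1+\vartheta)s}-AK^{-1/4}\sqrt n\ge\sqrt s+\big(\tfrac16-AK^{-1/4}\big)\sqrt n .$$
A sufficiently large absolute $K$ gives $C^{DV}\ge s+\sqrt{sn}/6$, which proves the lemma. □

Lemma 8 gives the lower bound of order $\psi$ for $s\le c_1L$, and Lemma 9 gives it for $c_1L<s\le c_0N$. With Lemma 7, we obtain the following.

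**Theorem 2** *Let $x_i=e^{-(i-1)/N}$. There is an absolute $c_0>0$ such that, uniformly for $1\le s\le c_0N$ and with $L=\log(eN/s)$,*
$$C^{DV}(s,N)-s\ \asymp\ C^{CV}(s,N)-s\ \asymp\ \begin{cases}s\log(eL/s)&(s\le L),\\ \sqrt{sL}&(s\ge L).\end{cases}$$
*The upper bounds hold for all geometric inputs and all $s<N$. For $x_i=e^{-(i-1)/N}$ and $s=o(\log N)$,*
$$C^{DV}(s,N)\sim C^{CV}(s,N)\sim2s\log\frac{\log N}s .$$

## 6. Discussion

By (1), an unbiased criterion on Gaussian noise needs the penalty $2\sigma_*^2C^{DV}/N$. PSE with known variance uses $2\sigma_*^2s/N$. Theorems 1 and 2 and Lemma 8 compare the two.

**Corollary 1** *Let $N\to\infty$.*

*(a) For equally spaced inputs, $C^{DV}(s,N)$ has order $\log\log N$ when $s$ is fixed, and $C^{DV}(s,N)/s\to1$ when $s/\log^4N\to\infty$.*

*(b) For $x_i=e^{-(i-1)/N}$ and $s\le c_0N$, we have $C^{DV}(s,N)/s\to1$ if and only if $s/\log N\to\infty$.*

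So the $\log N$ law of [9] does not extend to the monomial example on these inputs. For large $s$, the fixed-basis penalty is even correct to first order on noise. The logarithm also disappears from the risk when the true function is a nonzero member of the model.

**Corollary 2** *Let the inputs be $D$-regular, and let $y=h+\sigma_*\xi$ with $h\in V_B$ for some $s$-set $B\subset\mathcal B$. If $2s<N$ and $s/\log^4N\to\infty$, then the least squares fit $\widehat h$ over $s$-subsets of $\mathcal B$ satisfies $E\|\widehat h-h\|^2\le(8+o(1))\sigma_*^2s$, uniformly in $h$.*

**Proof** Optimality gives $\|\widehat h-h\|^2\le2\sigma_*\xi^T(\widehat h-h)$, and $\widehat h-h$ involves at most $2s$ monomials. So the risk is at most $4\sigma_*^2C^{DV}(2s,N)$. Apply (4). □

One might expect (4) to follow from total positivity alone, and so to hold for all positive inputs. This is false.

**Theorem 3** *Let $N=2n$ and $s=3k$ with $2k<n$. There are distinct positive inputs for which $C^{DV}(s,N)>1.2s$.*

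**Proof** For $1\le j\le n$, put $\tau_j=\sum_{1\le i<j}\delta^i$ and $\theta_j=|2(n-j)-\frac12|$. Take the pairs of inputs
$$x_{2j-1}=\epsilon^{\tau_j},\qquad x_{2j}=\epsilon^{\tau_j}(1-\epsilon^{\theta_j\delta^j}).$$
We fix a small $\delta>0$ and then let $\epsilon\to0$.

Consider sets $B=\{b_1>\dots>b_s\}$ that contain $m_j\in\{1,2\}$ elements of $\{2(n-j),2(n-j)+1\}$ for each $j\le2k$, and no other elements. Take a maximal minor of $(v(b))_{b\in B}$ that uses $n_j$ rows of pair $j$. Its factorization into a Vandermonde determinant and a Schur polynomial shows that it has order $\epsilon^H$, where
$$H=\sum_j\delta^j\Big(\theta_j1_{\{n_j=2\}}+\sum_{i>n_1+\dots+n_j}b_i\Big).$$

There are finitely many sets and minors. So for small $\delta$, minimizing $H$ means minimizing the brackets in order. Suppose that $n_i=m_i$ for $i<j\le2k$. Then $n_j=1$ is better than $n_j=0$, because all exponents in $B$ are positive. Further, $n_j=2$ is better still exactly when a second unused exponent exceeds $\theta_j$, that is, when $m_j=2$. The dominant minors are thus those with $n_j=m_j$ for all $j\le2k$.

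By the same factorization, the ratios of these minors tend to one. Hence $V_B$ converges to the direct sum, over $j\le2k$, of the coordinate plane of pair $j$ if $m_j=2$, and of its diagonal line if $m_j=1$.

Any $k$ of the $2k$ pairs may receive $m_j=2$. The diagonal lines contribute $2k$ to the expected fit. The differences within pairs supply $2k$ independent $\chi_1^2$ variables, of which we may choose $k$. Group them in twos and choose the larger of each two, which has mean $1+2/\pi$. Then
$$\liminf_{\epsilon\to0}C^{DV}(s,N)\ge(3+2/\pi)k>1.2s.\qquad\square$$

## 7. Conclusion

The over-fitting caused by selecting basis functions is not determined by the number of candidates. For monomials on regular positive inputs and Gaussian noise, selection costs $o(s)$ degrees of freedom once $s/\log^4N\to\infty$. On the inputs $e^{-i/N}$, we found the exact order of this cost for $s\le c_0N$, and showed that continuous exponents do not increase that order.

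We have not shown that the exponent $3/4$ in (4) is sharp, and we expect the order in Theorem 2 to hold for equally spaced inputs as well. For nonzero true functions, we have only the bound of Corollary 2. Finding the first-order penalty in that case remains open.
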